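# The Critical Dimension for Lasso Standard Errors in Well-Conditioned Designs With Fewer Than Four Error Moments

Claude

*Autonomous unpublished manuscript*

Chatterjee and Lahiri (2011) proved that a thresholded residual bootstrap consistently estimates the distribution and variance of the Lasso when the number $p$ of covariates is fixed and the errors have finite variance. We determine how fast $p$ can grow with the sample size $n$ when the errors have $q$ moments, $2\le q<4$. We consider well-conditioned designs with rows of squared length $O(p)$, and penalties between the orders $\sqrt n$ and $\sqrt{n\log p}$. For $2<q<4$, the worst-case critical dimension is $n^{1-2/q}\exp\{\Theta(\sqrt{\log n})\}$. Below it, the bootstrap is consistent for the law, bias, and variance of every contrast, provided that the nonzero coefficients exceed twice a suitable threshold. Above it, and for $p=o(n/\log n)$, there are nearly orthogonal designs on which every estimator of the first coefficient's standard error is inconsistent for some fixed error law. This holds even when the regression parameter is known to be zero. For $q=2$, it holds however slowly $p$ diverges.

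KEY WORDS: Bootstrap; Heavy tails; Increasing dimension; Lower bound; Variance estimation.

## 1. INTRODUCTION

We work with the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
in which the vectors $x_i\in\mathbb R^p$ are nonrandom and the errors are independent with common law $F$. The Lasso (Tibshirani 1996) is
$$\hat\beta_n=\operatorname*{argmin}_{u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-x_i'u)^2+\lambda_n\|u\|_1.\tag{1.2}$$
We write $T_n=\sqrt n(\hat\beta_n-\beta)$.

For fixed $p$ and $\lambda_n$ of order $\sqrt n$, Knight and Fu (2000) found the limit law of $T_n$. The ordinary residual bootstrap misses this law when $\beta$ has a zero component (Chatterjee and Lahiri 2010). Chatterjee and Lahiri (2011) repaired the defect by resampling around a thresholded estimate. Their modified bootstrap supplies a consistent standard error for each coefficient, zero or not, and it needs only a finite error variance.

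One might expect that fixing $p$ is just a convenience, at least for a single coefficient. For least squares this is so: the residual bootstrap is consistent for each contrast whenever $p=o(n)$ and the variance is finite (Bickel and Freedman 1983). We show that the Lasso is different. If only a finite variance is assumed, no growth of $p$ can be allowed over all well-conditioned designs, whatever method of estimation is used.

With $q\in(2,4)$ moments we locate the boundary. For well-conditioned designs with $\max_i\|x_i\|^2=O(p)$, and penalties between the orders $\sqrt n$ and $\sqrt{n\log p}$, it lies at
$$p=n^{1-2/q}\exp\{\kappa\sqrt{\log n}\}.\tag{1.3}$$
For small $\kappa$, the modified bootstrap is consistent on every such design, as long as the nonzero coefficients are large enough to survive thresholding. For large $\kappa$, there are designs with Gram matrix as close to the identity as we please on which no estimator is consistent.

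The second factor in (1.3) reflects the influence that one large error can have on one coefficient. We construct a nearly orthogonal design in which the Lasso relays a large error at any of $n/3$ observations to its first coefficient. We also prove that no well-conditioned design does this much more efficiently.

Earlier work falls into three groups. The first concerns resampling with growing $p$. Chatterjee and Lahiri (2013) and Liu and Yu (2013) treated the adaptive and refitted Lasso. For the Lasso itself, Zhou (2014) analyzed a thresholded simulation scheme in sparse models, and Das, Chatterjee, and Lahiri (2019) studied higher order accuracy. Choudhury and Das (2026) proved bootstrap consistency in generalized linear models with subexponential responses, a penalty of order $n^{1/2+\tau}$, $o(n^{(1-4\tau)/3})$ nonzero coefficients, and consistent variable selection. Several of these results permit $p>n$, which ours do not. Ours require neither sparsity, light tails, nor selection consistency of the Lasso, and they come with a matching lower bound for all procedures.

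The second group consists of impossibility results such as those of Leeb and Pötscher (2006), which let $\beta$ drift with $n$. Chatterjee and Lahiri (2011, Remark 3) point out that these do not affect consistency at a fixed parameter. Our lower bound does, since $\beta=0$ and $F$ is fixed. Its use of rare contamination goes back to Bahadur and Savage (1956).

The third group studies stability. Xu, Caramanis, and Mannor (2010) showed that the Lasso is not uniformly stable over unrestricted designs, and Berk, Brugiapaglia, and Hoheisel (2022) gave Lipschitz bounds for its solution map. On our designs this map has a bounded Lipschitz constant. The issue is how many different perturbations can reach the same coordinate.

Section 2 recalls the method and lists the assumptions. Section 3 states the main results, and Section 4 states the two propositions on which they rest. All proofs are in Section 5.

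## 2. THE MODIFIED BOOTSTRAP WITH MANY COVARIATES

### 2.1 Background and Motivation

Given a threshold $a_n$, put $\tilde\beta_{n,j}=\hat\beta_{n,j}\mathbf 1(|\hat\beta_{n,j}|\ge a_n)$. The modified bootstrap centers the residuals $y_i-x_i'\tilde\beta_n$ and draws $e_1^{**},\dots,e_n^{**}$ from them with replacement. It then computes the Lasso $\beta_n^{**}$ from the responses $x_i'\tilde\beta_n+e_i^{**}$. The law of $T_n$ is estimated by the conditional law of $T_n^{**}=\sqrt n(\beta_n^{**}-\tilde\beta_n)$. A subscript $*$ indicates conditioning on the data.

Let $X$ be the design matrix, $\Sigma=n^{-1}X'X$, and $\lambda=\lambda_n/(2\sqrt n)$. Then $\sqrt n\hat\beta_n=\Psi(n^{-1/2}X'y)$, where
$$\Psi(w)=\operatorname*{argmin}_u\{u'\Sigma u-2u'w+2\lambda\|u\|_1\}.$$
For positive definite $\Sigma$, the vector $u=\Psi(w)$ is characterized by
$$\Sigma u=w-\lambda z,\qquad z\in\partial\|u\|_1.\tag{2.1}$$
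Hence $\Psi$ is odd. By monotonicity of the subdifferential, it is Lipschitz with constant $\|\Sigma^{-1}\|$. Here $\|\cdot\|$ denotes the Euclidean or operator norm.

To see where (1.3) comes from, note that with $q$ moments the largest error can be nearly $n^{1/q}$. It moves $n^{-1/2}X'y$ by a vector of length about $D=n^{1/q}\sqrt{p/n}$. This vector points along a random row of $X$, so a fixed linear contrast typically sees only $D/\sqrt p$ of it. A general Lipschitz function can see all of it. We show that the best possible bound for a Lasso contrast has the form $\exp(C\log^2D)/\sqrt p$, up to a negligible term. This reaches order one when $\log D$ is of order $\sqrt{\log p}$.

### 2.2 Assumptions

The dimension, the design, and $\beta$ may depend on $n$. The constant $K\ge4$ does not.

**(A.1)** The eigenvalues of $\Sigma$ lie in $[K^{-1},K]$, and $\max_i\|x_i\|^2\le Kp$.

**(A.2)** $K^{-1}\le\lambda_n/\sqrt n\le K\sqrt{\log(3p)}$.

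**(A.3)** $F$ does not depend on $n$. It has mean zero, variance $\sigma^2>0$, and a finite absolute moment of order $q$.

**(A.4)** $a_n^{-1}\sqrt{p/n}\,\log n\to0$, and every nonzero $\beta_j$ satisfies $|\beta_j|\ge2a_n$.

Assumption (A.2) includes both the order $\sqrt n$ and the usual high-dimensional order $\sqrt{n\log p}$. For fixed $p$ and $\beta$, (A.4) holds for large $n$ under the threshold condition (2.3) of Chatterjee and Lahiri (2011).

## 3. MAIN RESULTS

### 3.1 A Lower Bound for All Estimators

Let $G_{n,1}$ be the law of the first coordinate $T_{n,1}$, and let $s_n$ be its standard deviation. Write $\varrho$ for the Prohorov metric. A *normal mixture* means a finite or countable mixture of centered normal laws.

**Theorem 1** (Impossibility Above the Critical Dimension). *Let $q\ge2$ and $\delta\in(0,1/2)$, and assume (A.2). There is $\kappa_2=\kappa_2(\delta,K)$ with the following property. Suppose that $p\to\infty$, $p=o(n/\log n)$, and*
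$$p\ge n^{1-2/q}\exp\{\kappa_2\sqrt{\log p}\}\quad\text{for all large }n.\tag{3.1}$$
*Then there are designs satisfying $\|\Sigma-I\|\le\delta$ and $\max_i\|x_i\|^2\le4p$ for all large $n$, such that the following hold at $\beta=0$.*

*(i) For every sequence of estimators $\hat s_n$, some normal mixture $F$ satisfying (A.3) gives*
$$\limsup_{n\to\infty}P\{|\hat s_n-s_n|>(1+s_n)/2\}\ge1/4.$$

*(ii) For every sequence of estimators $\hat G_n$, some normal mixture $F$ satisfying (A.3) gives*
$$\limsup_{n\to\infty}P\{\varrho(\hat G_n,G_{n,1})>1/100\}\ge1/4.$$

The estimators may use the design and the fact that $\beta=0$. Part (i) excludes both absolute and relative consistency. When $q=2$, condition (3.1) follows from $p\to\infty$, which gives the next statement.

**Corollary 1** (Finite Variance Only). *Assume (A.2) and let $q=2$. The conclusions of Theorem 1 hold for every sequence $p\to\infty$ with $p=o(n/\log n)$.*

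Thus, under their moment assumption, Theorems 1 and 2 of Chatterjee and Lahiri (2011) cannot be extended over the designs (A.1) even to $p=\lfloor\log\log n\rfloor$.

### 3.2 Consistency Below the Critical Dimension

Let $\mathcal W$ denote the Wasserstein distance of order two, and $\mathcal L(\cdot)$ the law of a random variable. Let $T_n^\circ$ be the version of $T_n$ obtained when $F$ is replaced by $N(0,\sigma^2)$.

**Theorem 2** (Reduction to Normal Errors). *Let $2<q<4$ and assume (A.1). There is $\kappa_1=\kappa_1(q,K)>0$ with the following property. Suppose that*
$$p\le n^{1-2/q}\exp\{\kappa_1\sqrt{\log n}\}.\tag{3.2}$$
*Then, for all $\beta\in\mathbb R^p$, all $\lambda_n\ge0$, and all $F$ with mean zero, variance $\sigma^2>0$, and $E|\epsilon_1|^q\le\mu\sigma^q$,*
$$\sup_{\|c\|=1}\mathcal W\big(\mathcal L(c'T_n),\mathcal L(c'T_n^\circ)\big)\le C(q,K,\mu)\,\sigma\exp\{-\tfrac12\kappa_1\sqrt{\log n}\}.$$

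No smoothness of $F$ is needed, so the theorem also applies to the empirical law of the residuals.

**Theorem 3** (Consistency of the Modified Bootstrap). *Let $2<q<4$, and assume (A.1)–(A.4) and (3.2). Then, in probability,*
$$\sup_{\|c\|=1}\mathcal W\big(\mathcal L_*(c'T_n^{**}),\mathcal L(c'T_n)\big)\to0$$
*and*
$$\|E_*T_n^{**}-ET_n\|+\|\operatorname{Var}_*(T_n^{**})-\operatorname{Var}(T_n)\|\to0.$$

The designs in Theorem 1 satisfy (A.1), and $\beta=0$ satisfies the condition on $\beta$ in (A.4). The two bounds therefore concern the same class of models. Together they establish (1.3), and they show that the modified bootstrap reaches the best possible dimension up to the value of $\kappa$.

*Remark 1.* The constants $\kappa_1$ and $\kappa_2$ are not matched. For $q\ge4$, Theorem 1 still holds and Theorem 3 covers $p\le n^{\gamma}$ for each $\gamma<1/2$, but we do not determine the boundary. The convergence in Theorem 3 is in probability, whereas the fixed-$p$ result is almost sure. Theorem 1 makes no assertion about the coverage of confidence intervals.

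## 4. THE EFFECT OF A SINGLE LARGE ERROR

### 4.1 A Bound for All Well-Conditioned Designs

For a random vector $V$, put
$$[V]=\sup_{\|c\|=1}\{E(c'V)^2\}^{1/2}.$$
This is a norm. If $V$ has length $D$ and points along a random member of an orthonormal basis, then $[V]=D/\sqrt p$.

**Proposition 1.** *Let the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$, let $\lambda\ge0$, and let $W\sim N(w_0,\Sigma)$ for some $w_0$. Let $V$ be independent of $W$, with $\|V\|\le D$ and $D\ge3+\log p$. Then*
$$[\Psi(W+V)-\Psi(W)]\le C_KD^{-1}+\exp(C_K\log^2D)\,[V],$$
*where $C_K$ depends only on $K$.*

### 4.2 A Nearly Orthogonal Design That Attains the Bound

Fix $\theta\in(0,1/50]$, and let $L=3^r$ be a power of three with $\sqrt L\ge60K/\theta^2$. Put $N_\ell=L^\ell$ and $J_\ell=(N_\ell-1)/2$.

Index a block of $N_\ell$ coordinates by $k\in\mathbb F_3^{r\ell}$. Choose one nonzero vector $j$ on each of the $J_\ell$ lines through the origin, and define a *pattern* by
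$$g_j(k)=(2N_\ell)^{-1/2}\{3\cdot\mathbf 1(j\cdot k=0)-1\}.$$
For uniform $k$, the variables $j\cdot k$ are uniform on $\mathbb F_3$ and pairwise independent. The patterns are therefore orthonormal and orthogonal to constants. Their signs, however, are unbalanced:
$$\sum_k\operatorname{sgn}g_j(k)=-N_\ell/3.\tag{4.1}$$

For $m\ge1$, form a tree with levels $\ell=m,\dots,2m$ and root at level $m$. Each node at level $\ell$ has its own block of $N_\ell$ coordinates. If $\ell<2m$, the node has one child for each of its patterns. Coordinate 1 belongs to no block. The leaves have
$$Q_m=\prod_{\ell=m}^{2m}J_\ell$$
patterns in all. Level $\ell$ uses at most $3J_m\cdots J_\ell$ coordinates, so the construction fits in $\mathbb R^p$ whenever $p\ge4Q_m$.

For a node $v$, let $f_v$ be the unit vector that is constant and positive on its block and zero elsewhere. Let $g_v$ be the pattern of its parent that corresponds to $v$. For the root, let $g_v$ be the first coordinate vector. Define
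$$B=\sum_v(f_vg_v'+g_vf_v'),\qquad\Sigma=(I+\theta B)^{-1}.\tag{4.2}$$
The vectors $f_v,g_v$ together form an orthonormal system. Hence $\|B\|=1$ and $\|\Sigma-I\|\le2\theta$.

**Proposition 2.** *Let $\Sigma$ be given by (4.2), and let $\lambda\ge1/(2K)$. Let $g$ be a pattern of a leaf, and let $Y^0$ be centered normal with covariance at most $4I$. With probability tending to one as $m\to\infty$,*
$$|\Psi_1(\Sigma(Y^0+\Delta g))|\ge L^{m/4}\quad\text{for all }|\Delta|\ge\lambda L^{m+1}.$$
*The convergence is uniform in $p$, $\lambda$, $g$, and the covariance.*

The mechanism is that a large multiple of any pattern saturates the subgradient on its block. By (4.1), the subgradient then has a nonzero block average. This average acts on the parent block as a large multiple of one of the parent's patterns, and the process repeats up to the root.

*Remark 2.* Take $p=4Q_m$, $\lambda=1$, and $V=L^{m+1}\Sigma g$, with $g$ uniform over the leaf patterns. Then $\|V\|\le D=2L^{m+1}$ and $[V]\le D/\sqrt{Q_m}$, while $\log Q_m$ is of order $\log^2D$. By Proposition 2, the term $\log^2D$ in Proposition 1 cannot be replaced by one of smaller order.

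## 5. PROOFS

The letter $C$ denotes a constant that may change between occurrences, and $e_j$ is the $j$th coordinate vector. We use the Gaussian Poincaré inequality: if $Y$ is normal with covariance at most $vI$ and $f$ is $a$-Lipschitz, then $\operatorname{Var}f(Y)\le a^2v$.

Two known devices enter the proof of Proposition 1. One is iterative soft thresholding (Daubechies, Defrise, and De Mol 2004), viewed as a layered network as in Gregor and LeCun (2010). The other is the change of variables by which Zhou (2014) obtained the joint density of the Lasso and its subgradient.

We begin with a normal approximation. Its proof adapts that of Theorem 11 of Bonis (2020) to weighted sums.

**Lemma 1.** *Let $U$ be an $n\times p$ matrix with $U'U=I$ and rows $u_i'$, and put $h=\max_i\|u_i\|^2$. Let $\xi$ have iid coordinates with mean zero and variance one. Then, with an absolute constant $C$,*
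$$\mathcal W^2\big(\mathcal L(U'\xi),N(0,I)\big)\le Cph\,E\xi_1^4.$$

*Proof.* Write $\Delta=e^{2t}-1$. We use the following case of Theorem 2 of Bonis (2020). Suppose that the vectors $S_t$, $t\ge0$, have a common law $\nu$ with finite second moment, and that $\|S_t-S_0\|^2\le\Delta$. Put $M_k=nE\{(S_t-S_0)^{\otimes k}\mid S_0\}$. Then, with Hilbert–Schmidt norms,
$$\mathcal W(\nu,N(0,I))\le\int_0^\infty e^{-t}\Big\{E\|M_1+S_0\|^2+\frac{E\|M_2/2-I\|^2}{\Delta}+\sum_{k\ge3}\frac{E\|M_k\|^2}{k\,k!\,\Delta^{k-1}}\Big\}^{1/2}dt.$$

Let $\tilde\xi$ be an independent copy of $\xi$, and put $\zeta=\tilde\xi-\xi$ and $D_i=\zeta_i\mathbf 1(h\zeta_i^2\le\Delta)$. Take $S_t=U'\xi+u_JD_J$, with $J$ an independent uniform index. This swaps $\xi_J$ and $\tilde\xi_J$ on an event symmetric in the two, so the hypotheses hold.

Put $a=hE\zeta_1^4$ and $b=\min(2,a/\Delta)$. Then $E(\zeta_i-D_i)^2\le b$. Since $E(\zeta\mid\xi)=-\xi$, Jensen's inequality gives
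$$E\|M_1+S_0\|^2\le E\Big\|\sum_iu_i(D_i-\zeta_i)\Big\|^2\le pb\le pa/\Delta.$$
For $k\ge2$, let $D_{i,k}=D_i^k-2\cdot\mathbf 1(k=2)$. Odd moments of $D_i$ vanish, so truncation gives
$$(ED_{i,k})^2\le(\Delta/h)^{k-2}b^2,\qquad\operatorname{Var}D_{i,k}\le(\Delta/h)^{k-2}a/h.$$
Also $\sum_{i,j}|u_i'u_j|^k\le ph^{k-2}$ and $\sum_i\|u_i\|^{2k}\le ph^{k-1}$. Therefore
$$E\Big\|\sum_iu_i^{\otimes k}D_{i,k}\Big\|^2\le p\Delta^{k-2}(b^2+a).$$
By Jensen's inequality and $\sum_iu_i^{\otimes2}=I$, the expression in braces is at most $Cp(a+b^2)/\Delta$. Since $\Delta\ge2t$, the integral is at most $C\sqrt{pa}$. Finally, $a\le16hE\xi_1^4$. ∎

*Proof of Proposition 1.* Constants depend only on $K$. Put $\Gamma=I-\Sigma/K$, so that $\|\Gamma\|\le\rho=1-K^{-2}$. Let $\eta$ be coordinatewise soft thresholding at $\lambda/K$. By (2.1), $\Psi(w)=\eta(t)$, where $t=t(w)$ is the unique solution of
$$t=\Gamma\eta(t)+w/K.$$
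The map $w\mapsto t$ is a piecewise linear bijection with inverse $w(t)=K\{t-\Gamma\eta(t)\}$. If $\varphi$ is the density of $W$, then $t(W)$ has density
$$f(t)=K^p\varphi(w(t))\det(\Sigma_{SS}/K),\qquad S=\{j:|t_j|>\lambda/K\}.\tag{5.1}$$

Put $\phi^t(x)=\eta(t+x)-\eta(t)$. Each coordinate function $\phi^t_j$ is 1-Lipschitz, and its value lies between zero and its argument. For $\|v\|\le D$, let $d=d(t,v)$ solve
$$d=\Gamma\phi^t(d)+v/K.$$
Then $\|d\|\le KD$ and $\Psi(w+v)-\Psi(w)=\phi^t(d)$.

*Step 1: coordinates near a kink carry little of the perturbation.* Put $\gamma=D^{-5}$ and
$$\mathcal N=\mathcal N(t)=\{j:\ \big||t_j|-\lambda/K\big|\le\gamma\}.$$
We show that, for each fixed $v$ and with $t=t(W)$,
$$E\|d_{\mathcal N}\|^2\le CD^{-2}.\tag{5.2}$$

Suppose that $\tilde t$ differs from $t$ only in coordinate $j$, and let $\tilde d=d(\tilde t,v)$. Since $\|\phi^t(\tilde d)-\phi^{\tilde t}(\tilde d)\|\le|\tilde d_j|$, we have $\|d-\tilde d\|\le\rho\|d-\tilde d\|+\rho|\tilde d_j|$. Consequently
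$$|d_j|\le K^2|\tilde d_j|.\tag{5.3}$$
The determinants in (5.1) at $t$ and $\tilde t$ differ by a factor of at most $K^2$, because scalar Schur complements of principal submatrices of $\Sigma/K$ lie in $[K^{-2},1]$.

Let $s=\Sigma^{-1}(w(t)-w_0)$. Let $\mathcal G$ be the set of $t$ on which all coordinates of $s$ and $\Gamma s$ are at most $D$ in absolute value. These coordinates are centered normal with variance at most $K$. As $p\le e^D$,
$$P(\mathcal G^c)\le4p\,e^{-D^2/(2K)}\le CD^{-4}.$$
For $t\in\mathcal G$ and $0\le x\le1/D$, the vector
$$w(t+xe_j)-w(t)=K\{xe_j-\phi_j^t(x)\Gamma e_j\}$$
has length at most $2K$, and its inner product with $s$ is at most $2K$ in absolute value. Hence $f(t)\le Cf(t+xe_j)$. Combining this with (5.3) and averaging over $x\in[0,1/D]$ gives
$$\mathbf 1_{\mathcal G}(t)f(t)\,d_j(t,v)^2\le CD\int_{\mathbb R}f(t+xe_j)\,d_j(t+xe_j,v)^2\,dx.$$
The right side does not depend on $t_j$, and the condition $j\in\mathcal N$ confines $t_j$ to a set of length at most $4\gamma$. Integration yields
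$$E\{d_j^2\mathbf 1(j\in\mathcal N)\mathbf 1_{\mathcal G}\}\le CD\gamma\,Ed_j^2.$$
Sum over $j$, and use $\|d\|\le KD$ and the bound on $P(\mathcal G^c)$. This proves (5.2). By independence, (5.2) also holds with $V$ in place of $v$.

*Step 2: the effect of one iteration.* Fix $t$. In this step, $[\,\cdot\,]$ is computed conditionally on $t$, which leaves $[V]$ unchanged. Let $\psi_j=\phi_j^t$ for $j\notin\mathcal N$ and $\psi_j=0$ for $j\in\mathcal N$. Each $\psi_j$ is linear on $[-\gamma,\gamma]$, with slope $\alpha_j\in\{0,1\}$. Thus $|\psi_j(x)-\alpha_jx|\le x^2/\gamma$ for all $x$.

If $\|\xi\|\le KD$ and $\|c\|=1$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_jc_j\{\psi_j(\xi_j)-\alpha_j\xi_j\}\Big|\le\gamma^{-1}\sum_j|c_j|\xi_j^2\le KD^6\Big(\sum_jc_j^2\xi_j^2\Big)^{1/2}.$$
For random $\xi$ we have $E\xi_j^2\le[\xi]^2$, and hence $[\psi(\xi)]\le(1+KD^6)[\xi]$.

Define $d^0=0$ and $d^{k+1}=\Gamma\psi(d^k)+V/K$. By induction, $\|d^k\|\le KD$ and $[d^k]\le(2+KD^6)^k[V]$. Therefore
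$$[\psi(d^k)]\le(2+KD^6)^{k+1}[V].\tag{5.4}$$
Since this holds for every $t$, it also holds unconditionally.

*Step 3: logarithmically many iterations suffice.* Let $r_k=\|\phi^t(d)-\psi(d^k)\|$. Then $r_0\le KD$ and
$$r_{k+1}\le\|d_{\mathcal N}\|+\|d-d^{k+1}\|\le\|d_{\mathcal N}\|+\rho r_k.$$
Thus $r_k\le K^2\|d_{\mathcal N}\|+\rho^kKD$. For $k=\lceil2K^2\log D\rceil$, (5.2) gives $Er_k^2\le CD^{-2}$. The factor in (5.4) is then at most $\exp(C\log^2D)$, and the result follows. ∎

*Proof of Proposition 2.* For $Y\in\mathbb R^p$, let $u=\Psi(\Sigma Y)$, and let $\zeta=\lambda z$ with $z$ as in (2.1). Put $t=u+\zeta$. Multiplying (2.1) by $I+\theta B$ gives
$$t=Y-\theta B\zeta,\qquad\zeta_k=\max\{-\lambda,\min(t_k,\lambda)\}.\tag{5.5}$$
It follows that $t$ and $\zeta$ are odd, 2-Lipschitz functions of $Y$. Write $t^0,\zeta^0$ for their values at $Y^0$, and $t,\zeta$ for their values at $Y^0+\Delta g$. A subscript $v$ on $t$ denotes restriction to the block of $v$.

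Let $v_{2m},\dots,v_m$ be the path from the leaf that carries $g$ to the root. Every unit linear functional of $t^0$ or $\zeta^0$ has mean zero and variance at most 16. For $v=v_\ell$, this gives $E\|t_v^0\|\le4\sqrt{N_\ell}$. Also $\operatorname{Var}\|t^0_v\|\le16$. By Chebyshev's inequality, outside an event of probability at most $CK^2L^{-m/2}$, we have $|Y_1^0|\le L^{m/4}$ and
$$\|t^0_{v_\ell}\|\le5\sqrt{N_\ell},\qquad|f_{v_\ell}'\zeta^0|\le\lambda\sqrt{N_\ell}/12,\qquad m\le\ell\le2m.\tag{5.6}$$
Assume these inequalities. We prove by downward induction on $\ell$ that
$$|f_{v_\ell}'\zeta|\ge\lambda\sqrt{N_\ell}/4.\tag{5.7}$$

Fix $\ell$, and write $v=v_\ell$ and $N=N_\ell$. If $\ell=2m$, let $O$ contain all coordinates, and put $\bar g=g$ and $a=\Delta$. If $\ell<2m$, let $w=v_{\ell+1}$, let $O$ contain the coordinates outside the subtree rooted at $w$, and put $\bar g=g_w$ and $a=-\theta f_w'(\zeta-\zeta^0)$.

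In both cases $\bar g$ is a pattern of $v$, and $|a|\ge\theta\lambda\sqrt{LN}/6$. This follows from the bound on $\Delta$ in the first case, and from (5.6) and the induction hypothesis in the second. The choice of $L$ now gives
$$5\sqrt N\le\theta|a|,\qquad|a|/\sqrt{2N}\ge2\lambda.\tag{5.8}$$

When $\ell<2m$, the block of $B$ with rows in $O$ and columns outside $O$ is $g_wf_w'$, and $g$ vanishes on $O$. So in both cases (5.5) yields
$$(t-t^0)_O=a\bar g-\theta B_{OO}(\zeta-\zeta^0)_O.$$
Since $\|(\zeta-\zeta^0)_O\|\le\|(t-t^0)_O\|$, both norms are at most $2|a|$. By (5.6) and (5.8),
$$\|t_v-a\bar g\|\le2\theta|a|+5\sqrt N\le3\theta|a|.$$
On the block of $v$, each coordinate of $a\bar g$ has absolute value at least $|a|/\sqrt{2N}\ge2\lambda$. Thus $\zeta_k=\lambda\operatorname{sgn}(a\bar g(k))$ unless $|t_k-a\bar g(k)|>|a|/\sqrt{8N}$. There are at most $72\theta^2N\le N/24$ such exceptions. By (4.1),
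$$|f_v'\zeta|\ge\lambda N^{-1/2}(N/3-N/12),$$
which is (5.7).

The first coordinate of (5.5) reads $t_1=Y_1^0-\theta f_{v_m}'\zeta$. Hence
$$|u_1|\ge\lambda(\theta L^{m/2}/4-1)-L^{m/4}.$$
Since $\lambda\ge1/(2K)$, this exceeds $L^{m/4}$ for all large $m$. ∎

*Proof of Theorem 1.*

*Step 1: the design.* Take $\theta=\min(\delta/2,1/50)$, choose $L$ as in Section 4.2, and set $\kappa_2=8\log L$. Let $m$ be the largest integer with $4Q_m\le p$, and write $Q=Q_m$. Since $Q_m\ge e^{m^2}$ and $Q_{m+1}/Q_m\le L^{4m+3}$,
$$m\to\infty,\qquad m\le\sqrt{\log p},\qquad Q\ge p/(4L^{4m+3}).$$

Let $\Sigma$ be given by (4.2), and let $\Pi$ project onto the span of the leaf patterns. Put $b_1=\lfloor n/(2Q)\rfloor$ and $b_2=\lfloor n/(2p)\rfloor$. Form a $p\times n$ matrix $H$ from the following columns:

- $b_1$ copies of $g/\sqrt{2b_1}$, for each leaf pattern $g$;
- $b_2$ copies of each column of $b_2^{-1/2}(\Sigma^{-1}-\Pi/2)^{1/2}$;
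- zero columns in the remaining positions.

Call the observations of the first kind *exposed*. For large $n$ there are at least $n/3$ of them.

We have $HH'=\Sigma^{-1}$. Hence $X=\sqrt nH'\Sigma$ satisfies $n^{-1}X'X=\Sigma$, and for large $n$,
$$\max_i\|x_i\|^2\le n\|\Sigma\|^2(1+\theta)/b_2\le4p.$$
At $\beta=0$, $T_n=\Psi(\Sigma H\epsilon)$.

Set $A_n=L^{m/4}$ and $M_n=\lambda L^{m+1}\sqrt{n/Q}$. Both tend to infinity. Since $M_n^2\le4\lambda^2L^{6m+5}n/p$, conditions (A.2) and (3.1) give
$$M_n^q/n\to0.\tag{5.9}$$

*Step 2: one large error.* Let $F_0$ be a finite normal mixture with variance at most 2. We claim that, when the errors have law $(1-n^{-1})F_0+n^{-1}N(0,M_n^2)$,
$$P(|T_{n,1}|\ge A_n)\ge0.035\quad\text{for all large }n.\tag{5.10}$$

Consider the event that exactly one error $\epsilon_i$ comes from the last component, that $i$ is exposed, and that $|\epsilon_i|\ge M_n$. Its probability is at least $(3e)^{-1}P(|N(0,1)|\ge1)>0.038$. Condition on this event, on $i$, and on $\epsilon_i$. Then $H\epsilon=Y^0+\Delta g$, where $g$ is a leaf pattern, $Y^0$ is the contribution of the other errors, and
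$$|\Delta|\ge M_n/\sqrt{2b_1}\ge\lambda L^{m+1}.$$

The other errors can be written as $v_j^{1/2}Z_j$. Here the $Z_j$ are independent standard normal variables, and the $v_j$ are independent of them, iid, bounded, and of mean at most 2. Set $v_i=0$. The columns of the first two kinds form at most $2p$ groups of identical columns, each with at least $b_2$ members. Since $b_2/\log n\to\infty$, Hoeffding's inequality shows that every group average of the $v_j$ is at most 3, with probability tending to one.

Given such $v_j$, the vector $Y^0$ is centered normal with covariance at most $3HH'\preceq4I$. Proposition 2 now gives (5.10).

*Step 3: a fixed error law.* Let $E_n$ be events determined by the data. Suppose that $\liminf P(E_n)\ge3/4$ under every finite normal mixture. We use a standard diagonal construction to find a normal mixture $F$, with finite $q$th moment, under which
$$P(E_n)\ge1/4\quad\text{and}\quad P(|T_{n,1}|\ge A_n)\ge0.03\quad\text{for infinitely many }n.\tag{5.11}$$

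Start from $F_0=N(0,1)$ and $n_0=1$, and define
$$F_k=(1-n_k^{-1})F_{k-1}+n_k^{-1}N(0,M_{n_k}^2).$$
Choose $n_k\ge1000\,n_{k-1}$ so large that:

- $1\le M_{n_k}^q\le2^{-k}n_k$;
- $P(E_{n_k})\ge0.74$ under $F_{k-1}$;
- $P(|T_{n_k,1}|\ge A_{n_k})\ge0.035$ under $F_k$.

The first requirement keeps all variances at most 2. Thus (5.9) and (5.10) make each choice possible.

The laws $F_k$ converge in total variation to a normal mixture $F$, whose $q$th absolute moment is at most $2E|N(0,1)|^q$. Under $F_k$,
$$P(E_{n_k})\ge0.74(1-n_k^{-1})^{n_k}>0.27.$$
Samples of size $n_k$ from $F$ and $F_k$ differ in total variation by at most $n_k\sum_{j>k}n_j^{-1}\le1/999$. This proves (5.11).

*Step 4: conclusion.* Under every normal mixture with finite variance, $T_{n,1}$ is symmetric, so $s_n^2=ET_{n,1}^2$. Under a finite mixture, $s_n$ is bounded. To see this, condition on the component labels, and use oddness and the Poincaré inequality.

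If some finite mixture satisfies (i), there is nothing to prove. Otherwise Step 3 applies to $E_n=\{\hat s_n\le\sqrt{A_n}\}$. Along the subsequence in (5.11), $s_n\ge\sqrt{0.03}\,A_n$. For large $n$ in that subsequence, $E_n$ therefore implies $|\hat s_n-s_n|>(1+s_n)/2$. This proves (i).

Similarly, suppose that no finite mixture satisfies (ii). Under each finite mixture the laws $G_{n,1}$ are tight, so Step 3 applies to
$$E_n=\{\hat G_n(\{x:|x|\ge A_n/2\})<0.02\}.$$
Along the subsequence in (5.11), $G_{n,1}$ gives mass at least $0.03$ to $\{|x|\ge A_n\}$. For large $n$ in that subsequence, $E_n$ implies $\varrho(\hat G_n,G_{n,1})>0.01$. ∎

*Proof of Theorem 2.* By scaling, assume $\sigma=1$. The constants $C$ may depend on $q,K,\mu$. The distance in question is always at most $C\sqrt p\le C\sqrt n$, so we may assume that $n$ is large. Put
$$R=\exp(\kappa_1\sqrt{\log n}),\qquad a=3/(4-q),\qquad M=n^{1/q}R^{-a},$$
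where $\kappa_1$ is chosen below. Every fixed power of $R$ is $n^{o(1)}$. The matrix $U=n^{-1/2}X\Sigma^{-1/2}$ satisfies $U'U=I$, and its largest squared row length is $h\le K^2p/n$.

Let $\pi=P(|\epsilon_1|>M)\le\mu M^{-q}$. Take independent variables $J_i,\xi_i,\chi_i$, where $J_i$ is Bernoulli$(\pi)$. Let $\xi_i$ and $\chi_i$ have the law of $\epsilon_1$ given $|\epsilon_1|\le M$ and $|\epsilon_1|>M$, respectively, with $\chi_i=0$ if $\pi=0$. With a bar denoting subtraction of the expectation, we may write
$$\epsilon_i=\bar\xi_i+\overline{J_i\chi_i}-\overline{J_i\xi_i}.$$
Put
$$\omega^2=E(J_1\chi_1)^2\le\mu M^{2-q}=\mu n^{2/q-1}R^{a(q-2)}.$$

We first treat the moderate errors. We have $1-\omega^2\le E\xi_1^2\le1$ and $|E\xi_1|\le2\omega$. Thus $\tau^2=\operatorname{Var}\xi_1$ satisfies $|1-\tau^2|\le5\omega^2$. By Lemma 1, $\xi$ can be coupled with $Z\sim N(0,I)$, independently of $(J,\chi)$, so that
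$$E\|U'\bar\xi-\tau Z\|^2\le C(p^2/n)M^{4-q}\le C/R.$$
Moreover,
$$E\|(1-\tau)Z\|^2\le25p\omega^4\le n^{2/q-1+o(1)},\qquad E\|U'\overline{J\xi}\|^2\le p\pi\le n^{-2/q+o(1)}.$$
Set $W=\sqrt n\Sigma\beta+\Sigma^{1/2}Z$ and $V=\Sigma^{1/2}U'\overline{J\chi}$. These vectors are independent, and
$$E\|n^{-1/2}X'y-W-V\|^2\le C/R.\tag{5.12}$$

We next treat the large errors. We have $[V]\le\sqrt K\omega$ and $E\|V\|^2\le CR^{1+a(q-2)}$. Rosenthal's inequality for independent centered vectors in a Hilbert space states that
$$E\Big\|\sum_iV_i\Big\|^q\le C(q)\Big\{\Big(\sum_iE\|V_i\|^2\Big)^{q/2}+\sum_iE\|V_i\|^q\Big\};$$
see Pinelis (1994). Since $nh^{q/2}\le CR^{q/2}$, it gives $E\|V\|^q\le CR^b$, with $b=q\{1+a(q-2)\}/2$.

Put $\nu=(b+1)/(q-2)>1$ and $D=R^\nu$. For large $n$ we have $D\ge3+\log p$, and
$$E\|V\|^2\mathbf 1(\|V\|>D)\le CR^bD^{2-q}=C/R.$$
Apply Proposition 1 to $V\mathbf 1(\|V\|\le D)$. Together with (5.12) and the Lipschitz property of $\Psi$, it gives
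$$[\Psi(n^{-1/2}X'y)-\Psi(W)]\le CR^{-1/2}+n^{C_K\nu^2\kappa_1^2+1/q-1/2+o(1)}.$$
Choose $\kappa_1$ so that $C_K\nu^2\kappa_1^2=(1/2-1/q)/2$. This choice depends only on $q$ and $K$, and it makes the last term $o(R^{-1/2})$. The theorem follows, because $\Psi(W)-\sqrt n\beta$ has the law of $T_n^\circ$. ∎

*Proof of Theorem 3.* By (2.1) and (A.2),
$$\|T_n\|\le K(\|n^{-1/2}X'\epsilon\|+\lambda\sqrt p)=O_P(\sqrt{p\log n}).$$
By (A.4), we may therefore work on the event $\|T_n\|<\sqrt na_n$. On this event $\tilde\beta_n$ and $\beta$ have the same sign vector, their nonzero entries are at least $a_n$ in absolute value, and $\sqrt n\|\tilde\beta_n-\beta\|\le\|T_n\|$.

The vector of centered residuals is $\epsilon-w$, where $w$ lies in the span of the columns of $X$ and the constant vector. It satisfies
$$\|w\|^2\le K\|T_n\|^2+n^{-1}\Big(\sum_i\epsilon_i\Big)^2=O_P(p\log n).$$
Since $q<4$, (3.2) gives $n^{-1}\sum_i|w_i|^q\le n^{-1}\|w\|^q=o_P(1)$. Hence the $q$th absolute moment of the centered residuals converges in probability to $E|\epsilon_1|^q$.

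The projection of $\epsilon$ onto the same span has squared length $O_P(p)$, so $|\epsilon'w|=O_P(p\log n)$. Apply the Marcinkiewicz–Zygmund law to $\epsilon_i^2$, which has a finite moment of order $q/2\in(1,2)$. The variance $\hat\sigma^2$ of the residuals then satisfies
$$\hat\sigma^2-\sigma^2=o_P(n^{2/q-1})+O_P(p\log n/n).$$
By (3.2),
$$\sqrt p\,|\hat\sigma-\sigma|=o_P(1).\tag{5.13}$$

For $Z\sim N(0,I)$ independent of the data, define
$$T(b,s)=\Psi(\sqrt n\Sigma b+s\Sigma^{1/2}Z)-\sqrt nb.$$
Apply Theorem 2 to the true model and, conditionally, to the bootstrap model. With probability tending to one, both applications may use $\mu=2E|\epsilon_1|^q/\sigma^q$. It remains to compare $T(\tilde\beta_n,\hat\sigma)$ with $T(\beta,\sigma)$.

By (5.13),
$$E_*\|T(\tilde\beta_n,\hat\sigma)-T(\tilde\beta_n,\sigma)\|^2\le K^3p(\hat\sigma-\sigma)^2=o_P(1).$$
Next, (2.1) shows that $\|T(\tilde\beta_n,\sigma)-T(\beta,\sigma)\|\le2K\lambda\sqrt p$ always.

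Suppose that $\|T(\beta,\sigma)\|<\sqrt na_n$. Then $\sqrt n\beta+T(\beta,\sigma)$ and $\sqrt n\tilde\beta_n+T(\beta,\sigma)$ have the same sign vector. The same subgradient serves for both in (2.1), so $T(\tilde\beta_n,\sigma)=T(\beta,\sigma)$. For large $n$, the complementary event forces $\|Z\|\ge\sqrt p\log n$, by (A.2) and (A.4), and so it has probability at most $n^{-2}$. Therefore
$$E_*\|T(\tilde\beta_n,\sigma)-T(\beta,\sigma)\|^2\le4K^2\lambda^2p\,n^{-2}\to0.$$
This proves the first assertion.

The distance $\mathcal W$ bounds the difference of the means and the difference of the standard deviations. By the Poincaré inequality and Theorem 2, $\operatorname{Var}(c'T_n)$ is bounded uniformly over unit vectors $c$. Taking suprema over $c$ proves the second assertion. ∎
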